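# Fuzzy Basis Functions, Universal Approximation, and Powers of Membership Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wang and Mendel proved that every real continuous function on a compact subset of $R^n$ is a uniform limit of Gaussian fuzzy basis function expansions. This paper derives their theorem, in full generality, from two open covers and one convexity inequality. The membership functions and the approximation error are raised to the same power, so that all rules obey one bound, wherever their centers lie. The proof does not invoke the Stone–Weierstrass theorem or uniform continuity, and it does not divide the rules into near and far ones. The resulting expansion has a single width, and its coefficients are samples of the target function.**

## I. Introduction

Fuzzy systems with Gaussian membership functions, product inference, and centroid defuzzification compute weighted averages of their rule outputs. Wang and Mendel [10] showed that these averages are dense in the continuous functions on any compact subset of $R^n$. They checked that the averages form an algebra which separates points and vanishes nowhere, and left the approximation itself to the Stone–Weierstrass theorem. The same route was taken for mixtures of experts in [6].

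Direct proofs are known for many classes of fuzzy systems [2]–[4], and for the closely related softmax averages [5], [9]. The simplest earlier argument known to us applies uniform continuity and places the centers on a fine net. It then estimates separately the rules near the input and the rules far from it. A recent instance, for Hölder functions on a manifold, is the proof of Lemma 3 of Shi and Liao [9]. We call this the *near–far argument*.

The proof in this paper needs only one estimate. For a narrow Gaussian, the product of a rule's error and its firing strength is small at every input. If the firing strengths are raised to a power, convexity bounds the same power of the total error in terms of exactly these products.

The individual ingredients are classical. Normalized averages of samples were used by Shepard [8]. Our first compactness step is the argument behind Dini's theorem [7, Th. 7.13]. Sharpening a function by taking powers is Zadeh's concentration operation [11], and it also drives the elementary proof of the Stone–Weierstrass theorem in [1]. Removing a counting factor by taking a high root is the familiar "power trick" of analysis. Our contribution is to match the power of the error to the power of the weights in this problem, a step we have not found in earlier proofs.

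Section II fixes the notation and states the theorem. Section III compares the new proof with the near–far argument, and Section IV draws conclusions. The Appendix contains the whole proof, which uses only the two definitions of Section II.

## II. Fuzzy Basis Function Expansions as Universal Approximators

Throughout, $U\subset R^n$ is a nonempty compact set and $\|\cdot\|$ is the Euclidean norm. The following class of functions is that of [10].

*Definition 1:* Consider $M\ge1$ rules with *Gaussian membership functions*

$$\mu_{A_i^j}(x_i)=a_i^j\exp\left[-\frac12\left(\frac{x_i-c_i^j}{\sigma_i^j}\right)^2\right],\qquad 1\le i\le n,\quad 1\le j\le M, \tag{1}$$

having heights $0<a_i^j\le1$, widths $\sigma_i^j>0$, and centers $\boldsymbol c_j=(c_1^j,\dots,c_n^j)\in R^n$. The *firing strength* of rule $j$ is $w_j(\boldsymbol x)=\prod_{i=1}^n\mu_{A_i^j}(x_i)$.

*Definition 2:* The *fuzzy basis functions* (FBF's) of these rules are $p_j=w_j/(w_1+\dots+w_M)$. An *FBF expansion* is a function

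$$f(\boldsymbol x)=\sum_{j=1}^M\theta_j\,p_j(\boldsymbol x),\qquad \theta_j\in R. \tag{2}$$

*Theorem (Wang and Mendel [10]):* Let $g:U\to R$ be continuous and let $\epsilon>0$. Then some FBF expansion $f$ satisfies

$$\sup_{\boldsymbol x\in U}|g(\boldsymbol x)-f(\boldsymbol x)|<\epsilon. \tag{3}$$

The expansion constructed in the Appendix has a special form: all heights equal $1$, all widths coincide, the centers lie in $U$, and $\theta_j=g(\boldsymbol c_j)$. Its $j$th rule reads "IF $\boldsymbol x$ is close to $\boldsymbol c_j$, THEN the output is $g(\boldsymbol c_j)$." In the language of [11], taking powers replaces "close" by "very, very, …, very close."

## III. Comparison with the Near–Far Argument

For a fair comparison, we give the near–far argument in the shortest form we know for the present setting.

Since $g$ is bounded, there is a $D$ with $|g(\boldsymbol x)-g(\boldsymbol y)|\le D$ on $U$. Since $g$ is uniformly continuous, there is a $\delta>0$ such that this difference is at most $\epsilon/2$ when $\|\boldsymbol x-\boldsymbol y\|<2\delta$. Cover $U$ by balls of radius $\delta$ with centers $\boldsymbol c_1,\dots,\boldsymbol c_M\in U$, and take $w_j(\boldsymbol x)=e^{-t\|\boldsymbol x-\boldsymbol c_j\|^2}$ and $\theta_j=g(\boldsymbol c_j)$. For each $\boldsymbol x$, divide the rules according to whether $\|\boldsymbol x-\boldsymbol c_j\|<2\delta$. The near rules contribute at most $\epsilon/2$ to the error. Each far rule has $w_j\le e^{-4t\delta^2}$, while the denominator is at least $e^{-t\delta^2}$. Hence

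$$|g(\boldsymbol x)-f(\boldsymbol x)|\le\frac\epsilon2+MD\,e^{-3t\delta^2}, \tag{4}$$

and it remains to choose $t$ large in terms of $M$, $D$, $\delta$, and $\epsilon$.

Both this argument and the new one are short. The gain is in what must be invoked and tracked:

| | Near–far argument | Appendix |
|---|---|---|
| Theorems invoked about $g$ | boundedness, uniform continuity | none |
| Auxiliary numbers | $D,\ \delta,\ M,\ t$ | $t,\ M$ |
| Geometry | two radii, whose gap gives the decay | one level set |
| Sum over the rules | split differently for each input | not split |
| Error bound | two terms, made small separately | one term |

We add three comments.

1) The new proof uses one inequality that the near–far argument does not, namely the convexity of $s\mapsto|s|^M$. It takes the place of the triangle inequality. The work of both theorems about $g$ is done by (A1), which is proved directly from compactness.

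2) Error rates are not lost. Suppose that $g$ is $L$-Lipschitz and that every point of $U$ is within $h>0$ of one of $\boldsymbol c_1,\dots,\boldsymbol c_M\in U$. Put $u_j(\boldsymbol x)=e^{-\|\boldsymbol x-\boldsymbol c_j\|^2/(2h^2)}$. Then $\max_j u_j\ge e^{-1/2}$ on $U$. Also $|g-g(\boldsymbol c_j)|\,u_j\le Lh\,e^{-1/2}$ on $U$, because $re^{-r^2/(2h^2)}$ is largest at $r=h$. With these two constants and the weights $u_j^k$, for any $k\ge1$, the computation (A4) gives an error of at most $M^{1/k}Lh$. This is at most $2Lh$ once $2^k\ge M$.

3) The proof also covers minimum inference, in which the product in Definition 1 is replaced by a minimum. It suffices to read $\|\cdot\|$ as the maximum norm, since $\min_i e^{-s(x_i-c_i)^2}=e^{-s\max_i|x_i-c_i|^2}$ for $s>0$.

## IV. Conclusions

This paper has 1) proved the Wang–Mendel theorem for every continuous function on a compact subset of $R^n$, using compactness and one convexity inequality; 2) obtained the approximant from samples of the target and Gaussians of one width; and 3) shown that the same computation handles minimum inference and gives an error rate for Lipschitz targets. The simplification comes from bounding the product of a rule's error and its firing strength, so that one never has to decide which of the two is small.

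## Appendix

*Proof of the Theorem:* For $t>0$, consider the set of pairs $(\boldsymbol x,\boldsymbol c)\in U\times U$ satisfying

$$|g(\boldsymbol x)-g(\boldsymbol c)|\;e^{-t\|\boldsymbol x-\boldsymbol c\|^2}<\frac\epsilon4. \tag{A1}$$

These sets are open in $U\times U$ and increase with $t$. They cover $U\times U$, because the left side is zero if $\boldsymbol x=\boldsymbol c$ and otherwise tends to zero as $t\to\infty$. By compactness, we can fix one $t$ for which (A1) holds for all $\boldsymbol x,\boldsymbol c\in U$.

The open balls $\{\boldsymbol x: e^{-t\|\boldsymbol x-\boldsymbol c\|^2}>1/2\}$, $\boldsymbol c\in U$, cover $U$. Take a finite subcover, with centers $\boldsymbol c_1,\dots,\boldsymbol c_M$, and write $u_j(\boldsymbol x)=e^{-t\|\boldsymbol x-\boldsymbol c_j\|^2}$. Thus

$$\max_j u_j(\boldsymbol x)>\frac12\qquad\text{for all }\boldsymbol x\in U. \tag{A2}$$

The power $u_j^M$ is the firing strength of a rule with center $\boldsymbol c_j$, heights $1$, and widths $(2Mt)^{-1/2}$. Therefore

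$$f=\frac{\sum_{j=1}^M g(\boldsymbol c_j)\,u_j^M}{\sum_{j=1}^M u_j^M} \tag{A3}$$

is an FBF expansion. At each point of $U$, the error $g-f$ is the average of the numbers $g-g(\boldsymbol c_j)$ with weights proportional to $u_j^M$. Convexity of $s\mapsto|s|^M$, followed by (A1) and (A2), gives

$$|g-f|^M\;\le\;\frac{\sum_{j=1}^M\big(|g-g(\boldsymbol c_j)|\,u_j\big)^M}{\sum_{j=1}^M u_j^M}\;\le\;\frac{M(\epsilon/4)^M}{(1/2)^M}\;=\;\frac{M}{2^M}\,\epsilon^M. \tag{A4}$$

Since $M<2^M$, (3) follows. Q.E.D.
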